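# A short proof of Marchina's comparison inequalities for suprema of empirical processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Marchina compared generalized moments of the supremum of a centered empirical process, indexed by a countable class of functions bounded from above with bounded variances, with those of binomial and of Gaussian plus Poisson variables. We give a short, self-contained proof of these inequalities, with the same constants and the same test functions. The comparison theorems of Bentkus and Pinelis used in the original proof are replaced by a quadratic interpolation and by Jensen's inequality along a Lévy process.

**Keywords:** empirical processes; comparison inequalities; generalized moments; convexity.

**AMS MSC 2020:** 60E15.

## 1 Introduction

Consider independent random variables $X_1,\dots,X_n$ with the same law $P$ on a measurable space $\mathcal X$, and a nonempty countable class $\mathcal F$ of measurable functions $f:\mathcal X\to\,]-\infty,1]$ satisfying $P(f)=0$. This note deals with the deviations from its mean of

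$$Z:=\sup_{f\in\mathcal F}\big(f(X_1)+\dots+f(X_n)\big).$$

Marchina [6] bounded $\mathbb E\varphi(Z-\mathbb EZ)$, for large classes of convex functions $\varphi$, by the same expectation for an explicit random variable. Our purpose is to give a simpler proof of his two theorems. We first fix the comparison variables and the test functions.

**Definition 1.1.** (i) For $s\ge0$, the variable $\theta_s$ equals $-s$ with probability $1/(1+s)$ and equals $1$ otherwise. It is centered with variance $s$. We write $B_{n,s}$ for a sum of $n$ independent copies of $\theta_s$.

(ii) For $0\le b\le s$, we write $L_{s,b}$ for the sum of a centered Gaussian variable of variance $s-b$ and an independent centered Poisson variable of parameter $b$.

**Definition 1.2.** For $p\in\{2,3\}$, let $\mathcal G^p$ be the set of $\varphi\in\mathcal C^{p-1}(\mathbb R)$ such that $\varphi,\dots,\varphi^{(p-1)}$ are convex. For centered random variables $U$ and $U'$, the notation $U\preceq_pU'$ means that $\mathbb E\varphi(U)\le\mathbb E\varphi(U')$ for all $\varphi\in\mathcal G^p$, the value $+\infty$ being allowed.

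Subtracting a tangent line shows that it is enough to test nonnegative $\varphi$. Since $\mathcal G^p$ is invariant under translations, $\preceq_p$ is preserved when an independent centered variable is added to both sides.

The proof in [6] bounds conditional moments of the Doob martingale of $Z$, using an exchangeability property of the maximizing function (see also [7]). It then quotes martingale forms of the following comparisons. Here $x_+:=\max(x,0)$.

**Proposition 1.3.** *Let $D$ be a centered random variable with $D\le1$ and $\mathbb ED^2\le s$.*

*(i) We have $D\preceq_2\theta_s$.*

*(ii) If moreover $\mathbb ED_+^3\le b\le s$, then $D\preceq_3L_{s,b}$.*

*(iii) If $s_1,\dots,s_n\ge0$ have average $\bar s$ and the $\theta_{s_k}$ are independent, then $\theta_{s_1}+\dots+\theta_{s_n}\preceq_2B_{n,\bar s}$.*

Parts (i) and (iii) are due to Bentkus [2, Lemmas 4.4 and 4.5], who obtains (iii) from Schur's differential criterion by a case analysis. Part (ii) is due to Pinelis [9], whose proof uses a method of "infinitesimal spin-off" and positivity certificates from real algebraic geometry. In [6], a further duality theorem [10] is invoked to reach the full classes $\mathcal G^p$.

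None of these results is assumed here. We keep Marchina's plan of replacing one observation at a time, and simplify its ingredients as follows.

- The exchangeability argument is replaced by subadditivity of the maximum, and one tangent inequality bounds both the second and the third moment.
- Parts (i) and (iii) follow from a single interpolating parabola, directly for all $\varphi\in\mathcal G^2$.
- Part (ii) follows from Taylor's formula and Jensen's inequality, because the generator of the Gaussian plus Poisson process maps $\mathcal G^3$ to convex functions.

**Remark 1.4.** Several of the devices are borrowed. The subadditivity step is a shifted form of the self-bounding property of suprema [3, 4]. Quadratic majorants go back to Bennett [1] and give (i) in [2] and [8], and the reduction of (iii) to two variables is Muirhead's classical argument. For exponential $\varphi$, (ii) is an inequality of Pinelis and Utev [11]. Convexity of $\varphi''$ was used by Utev [12] to dominate sums by compound Poisson laws, and Itô's formula was used for convex comparisons with Gaussian and Poisson variables by Klein, Ma and Privault [5].

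The bounds involve the numbers

$$E_k:=\frac1k\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^kf(X_i)\in[0,1],\qquad \bar E:=\frac1n\sum_{k=1}^nE_k,$$

and the following functions on $[0,1]$:

$$\psi(x):=\max_{0\le y\le x}y(1-y),\qquad \rho(x):=\max_{0\le y\le x}y(1-y)^2 .$$

Thus $\psi(x)=x(1-x)$ up to $x=1/2$, $\rho(x)=x(1-x)^2$ up to $x=1/3$, and both are constant afterwards. Both are nondecreasing and concave.

## 2 Results

The assumptions of Section 1 are in force. The two statements below are Theorems 2.1 and 2.4 of [6].

### 2.1 Two-sided boundedness

For $a>0$ and $x\in[0,1]$, put

$$w_a(x):=a\quad\text{if }a\ge1,\qquad w_a(x):=(a+1)^2\,\psi\Big(\frac{a+x}{a+1}\Big)\quad\text{if }a<1.$$

In both cases $w_a$ is nondecreasing and concave, and $w_a(x)\ge(a+x)(1-x)$.

**Theorem 2.1.** *If all the functions of $\mathcal F$ take their values in $[-a,1]$, then*

$$Z-\mathbb EZ\preceq_2B_{n,\,w_a(\bar E)}.$$

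### 2.2 One-sided boundedness

Put $\sigma^2:=\sup_{f\in\mathcal F}P(f^2)$ and $m_+^3:=\sup_{f\in\mathcal F}P(f_+^3)$. As is implicit in [6], we assume $\sigma^2<\infty$, without which the comparison variables are not defined.

**Theorem 2.2.** *Let $v^2:=\sigma^2+2\psi(\bar E)$ and $\beta:=\min\{m_+^3+3\rho(\bar E),\,v^2\}$. Then*

$$Z-\mathbb EZ\preceq_2B_{n,v^2}\tag{a}$$

*and*

$$Z-\mathbb EZ\preceq_3L_{nv^2,\,n\beta}.\tag{b}$$

## 3 Proofs

We may replace $Z$ by the maximum over a finite subclass $\mathcal A\subset\mathcal F$, keeping the constants of the whole class. Indeed, as $\mathcal A$ increases to $\mathcal F$, these maxima and their means increase to $Z$ and $\mathbb EZ\le n$, and Fatou's lemma applies to nonnegative $\varphi$.

For $g\in\mathbb R^{\mathcal A}$, let $M(g)$ be the largest coordinate of $g$. Put

$$V_k:=(f(X_k))_{f\in\mathcal A},\qquad S_k:=V_1+\dots+V_k,\qquad u_k(g):=\mathbb EM(g+S_k),$$

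with $S_0=0$. The increments to be controlled are

$$D_k(g):=u_{k-1}(g+V_k)-u_k(g),\qquad 1\le k\le n.$$

**Lemma 3.1.** *For all $k$ and $g$, the variable $D:=D_k(g)$ is centered, $D\le1$, and*

$$\mathbb ED^2\le\sigma^2+2\psi(E_k),\qquad \mathbb ED_+^3\le m_+^3+3\rho(E_k).$$

*If the functions take their values in $[-a,1]$, then also $\mathbb ED^2\le w_a(E_k)$.*

*Proof.* Write $D=Y-\mu$, where

$$Y:=u_{k-1}(g+V_k)-u_{k-1}(g),\qquad \mu:=\mathbb EY=u_k(g)-u_{k-1}(g).$$

Let $\pi_f$ be the probability that $f$ is the first coordinate, in a fixed ordering of $\mathcal A$, at which $g+S_{k-1}$ is maximal. Evaluating $g+z+S_{k-1}$ at that coordinate gives $u_{k-1}(g+z)\ge u_{k-1}(g)+\sum_f\pi_fz_f$ for every $z\in\mathbb R^{\mathcal A}$. Also $u_{k-1}(g+z)\le u_{k-1}(g)+M(z)$. Hence

$$\xi:=\sum_{f\in\mathcal A}\pi_ff(X_k)\le Y\le1.$$

Here $\mathbb E\xi=0$, so $\mu\ge0$ and $D\le1-\mu\le1$. By Jensen's inequality, $\mathbb E\xi^2\le\sigma^2$ and $\mathbb E\xi_+^3\le m_+^3$.

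Next apply the subadditive, positively homogeneous function $M$ to the identity

$$k(g+S_k)=S_k+\sum_{j=1}^k(g+S_k-V_j).$$

Each $S_k-V_j$ has the law of $S_{k-1}$, so taking expectations gives $ku_k(g)\le kE_k+ku_{k-1}(g)$. That is, $\mu\le E_k$.

Let $H(x)$ be $x^2$ or $x_+^3$. In both cases $H$ is convex and $\mathbb EH'(D)\ge0$. Since $Y-\xi\ge0$ and $D\le1-\mu$,

$$H(D)-H(\xi)\le H'(D)(D-\xi)\le H'(1-\mu)(Y-\xi)-\mu H'(D).$$

Therefore $\mathbb EH(D)\le\mathbb EH(\xi)+\mu H'(1-\mu)$. The last term is $2\mu(1-\mu)\le2\psi(E_k)$ in the first case and $3\mu(1-\mu)^2\le3\rho(E_k)$ in the second.

In the two-sided case $Y\ge\xi\ge-a$, so

$$0\le\mathbb E[(a+Y)(1-Y)]=(a+\mu)(1-\mu)-\mathbb ED^2\le w_a(E_k)-\mathbb ED^2.\qquad\square$$

**Lemma 3.2.** *Let $\eta_1,\dots,\eta_n$ be independent centered variables such that $D_k(g)\preceq_p\eta_k$ for all $k$ and $g$. Then $M(S_n)-\mathbb EM(S_n)\preceq_p\eta_1+\dots+\eta_n$.*

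*Proof.* Take the $\eta_k$ independent of the $X_i$, and put $W_k(g):=M(g+S_k)-u_k(g)$. We show by induction that $W_k(g)\preceq_p\eta_1+\dots+\eta_k$ for all $g$. We have $W_0(g)=0$ and

$$W_k(g)=W_{k-1}(g+V_k)+D_k(g).$$

Applying the induction hypothesis conditionally on $V_k$, and then the assumption, we get

$$W_k(g)\preceq_p\eta_1+\dots+\eta_{k-1}+D_k(g)\preceq_p\eta_1+\dots+\eta_k.$$

The lemma is the case $k=n$, $g=0$. $\square$

*Proof of Theorem 2.1.* By concavity, we can choose numbers $s_k\ge w_a(E_k)$ with average $w_a(\bar E)$. Lemma 3.1 and Proposition 1.3 (i) give $D_k(g)\preceq_2\theta_{s_k}$. Lemma 3.2 and Proposition 1.3 (iii) then give the result. $\square$

*Proof of Theorem 2.2.* Choose numbers $s_k\ge\sigma^2+2\psi(E_k)$ with average $v^2$. The argument just given proves (a).

For (b), put $c_k:=\min\{m_+^3+3\rho(E_k),\,s_k\}$. Since $x_+^3\le x^2$ for $x\le1$, Lemma 3.1 gives $\mathbb ED_k(g)_+^3\le c_k$. By concavity of $\rho$, the average of the $c_k$ is at most $\beta$, while that of the $s_k$ is $v^2\ge\beta$. So there are $b_k\in[c_k,s_k]$ with average $\beta$. Proposition 1.3 (ii) gives $D_k(g)\preceq_3L_{s_k,b_k}$. The sum of independent variables $L_{s_k,b_k}$ has the law of $L_{nv^2,n\beta}$, so (b) follows from Lemma 3.2. $\square$

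It remains to prove Proposition 1.3. Parts (i) and (iii) use the same parabola.

**Lemma 3.3.** *Let $\varphi\in\mathcal G^2$ and $x_1\le x_2<c$. There is a convex polynomial $q$ of degree at most two such that $q=\varphi$ at $x_1,x_2,c$, and $q\ge\varphi$ on $]-\infty,c]\setminus\,]x_1,x_2[$.*

*Proof.* Write $\varphi(x)=\varphi(c)+(x-c)h(x)$, where $h(x):=\int_0^1\varphi'(c+y(x-c))\,dy$ is nondecreasing and convex. Let $\ell$ be the affine function equal to $h$ at $x_1$ and $x_2$, or a supporting line at $x_1$ if $x_1=x_2$. Its slope is nonnegative, and $\ell\le h$ outside $]x_1,x_2[$. Take $q(x):=\varphi(c)+(x-c)\ell(x)$. $\square$

*Proof of Proposition 1.3.* (i) Apply Lemma 3.3 with $x_1=x_2=-s$ and $c=1$. Then

$$\mathbb E\varphi(D)\le\mathbb Eq(D)\le\mathbb Eq(\theta_s)=\mathbb E\varphi(\theta_s).$$

(iii) If the $s_k$ are not all equal, two of them satisfy $s<\bar s<t$. Move these towards each other, keeping their sum fixed, until one reaches $\bar s$. Call the new values $s'\le t'$. Fewer than $n$ such moves make all the parameters equal. So it suffices to show that

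$$U:=\theta_s+\theta_t\preceq_2U':=\theta_{s'}+\theta_{t'},$$

with independent terms in each sum.

Put $z:=-s-t=-s'-t'$. The variable $U$ takes its values in $\{z,1-t,1-s,2\}$, and $U'$ in $\{z,1-t',1-s',2\}$. Apply Lemma 3.3 with $x_1=1-t'$, $x_2=1-s'$ and $c=2$. Then $r:=q-\varphi$ is nonnegative at every value of $U$, and vanishes at every value of $U'$ except possibly $z$. Since $st\le s't'$,

$$\mathbb Er(U)\ge\frac{r(z)}{(1+s)(1+t)}\ge\frac{r(z)}{(1+s')(1+t')}=\mathbb Er(U').$$

As $U$ and $U'$ have the same mean and variance, $\mathbb Eq(U)=\mathbb Eq(U')$. Subtracting gives $\mathbb E\varphi(U)\le\mathbb E\varphi(U')$.

(ii) Let $\varphi\in\mathcal G^3$, so that $\varphi''$ is nonnegative, nondecreasing and convex. Replacing $\varphi''$ on $[1,\infty[$ by its left tangent at $1$ keeps $\varphi$ in $\mathcal G^3$, leaves it unchanged on $]-\infty,1]$, and does not increase it elsewhere. We may therefore assume that $\varphi''$ grows at most linearly.

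Let $(\Lambda_t)_{t\ge0}$ be the Lévy process with $\Lambda_t$ distributed as $L_{ts,tb}$. Its generator acts by

$$\begin{aligned}A\varphi(x)&=\frac{s-b}2\,\varphi''(x)+b\big(\varphi(x+1)-\varphi(x)-\varphi'(x)\big)\\&=\frac{s-b}2\,\varphi''(x)+b\int_0^1(1-y)\,\varphi''(x+y)\,dy,\end{aligned}$$

so $A\varphi$ is convex. Dynkin's formula applies because $\varphi,\varphi',\varphi''$ have polynomial growth. Since $\Lambda_t$ is centered, Jensen's inequality gives

$$\mathbb E\varphi(L_{s,b})=\varphi(0)+\int_0^1\mathbb E\,A\varphi(\Lambda_t)\,dt\ge\varphi(0)+A\varphi(0).$$

On the other hand, Taylor's formula reads $\varphi(x)=\varphi(0)+\varphi'(0)x+x^2\chi(x)$, where $\chi(x):=\int_0^1(1-y)\varphi''(yx)\,dy$ is nonnegative, nondecreasing and convex. Thus $\chi(x)\le\chi(0)+(\chi(1)-\chi(0))\,x_+$ for $x\le1$, and

$$\mathbb E\varphi(D)\le\varphi(0)+s\,\chi(0)+b\,\big(\chi(1)-\chi(0)\big)=\varphi(0)+A\varphi(0).$$

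The last two displays prove (ii). $\square$
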